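\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\vlt}{\vartriangleleft}
\newcommand{\vgt}{\vartriangleright}
\newcommand{\vgeq}{\trianglerighteq}
\newcommand{\one}{\mathbf{1}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Robust Termination of Real Linear Loops\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give sound algorithms that decide termination of linear and affine loops with real coefficients on all robust instances. Their bit cost is polynomial in the dimensions and in the logarithms of the norm and of the inverse distance to the decision boundary.
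This strengthens a computability theorem of Neumann and Tembo, and corrects their description of the robust affine instances.
For linear loops, the input precision we use has an essentially optimal dependence on the number of variables among polynomial-time algorithms, unless $\mathrm{P}=\mathrm{NP}$.
We also decide, without a time bound, all robust instances whose guard is a Boolean combination of polynomial inequalities with a common even degree bound.
\end{abstract}

\section{Introduction}

A linear loop applies a matrix to its state for as long as the state lies in a polyhedron. Whether it terminates from every real initial state is decidable for rational data, by work of Tiwari \cite{Tiw04} and Braverman \cite{Bra06}. Neumann and Tembo \cite{NT26} recently considered real data, which can only be read approximately. They gave an algorithm that decides every linear instance whose answer is stable under small perturbations. It relies on compactness of the unit sphere and comes with no bound on its running time. We show that the same instances can be decided in polynomial time.

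We use the notation of \cite{NT26}. The symbols $\vgt,\vgeq,\vlt$ denote entrywise inequalities, $B_j$ is the $j$th row of $B$, and $\sigma(A)$ is the spectrum of $A$. An instance of the \emph{Linear Universal Escape Problem} is a pair $y=(A,B)\in\R^{n\times n}\times\R^{m\times n}$ with $n,m\geq1$. It is \emph{trapped} if there is an $x\in\R^n$ with $BA^kx\vgt0$ for all $k\geq0$, and \emph{escaping} if there is none. In the \emph{Affine Universal Escape Problem}, $y=(A,B,b,\eta)$ and the condition becomes $Bf^k(x)\vgt\eta$, where $f(x)=Ax+b$.

Let $\norm{y}$ be the largest spectral norm of a component of $y$. Let $\delta(y)$ be the distance from $y$ to the set of instances of the same format with the opposite answer. The instance is \emph{robust} if $\delta(y)>0$. An algorithm is \emph{sound} if it never gives a wrong answer. A problem is \emph{maximally partially decidable} \cite{Neu21} if some sound algorithm halts on all robust instances. Theorem~1 of \cite{NT26} says that the linear problem has this property.

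A sound algorithm needs about $\log_2(1/\delta(y))$ binary digits of the input before it can answer. We therefore measure a robust instance by $n$, $m$, and
\[
\ell=\ell(y)=\log_2\bigl(2nm\,(1+\norm{y})\,(1+1/\delta(y))\bigr).
\]
Complexity measures of this kind go back to Renegar \cite{Ren95} for linear programming. A polynomial-time version of maximal partial decidability was introduced by Neumann \cite{Neu23}, who established it for eventual inequality of C-finite functions. Our main result is as follows.

\begin{theorem}\label{thm:linear}
There is a sound algorithm for the Linear Universal Escape Problem that halts on every robust instance after a number of bit operations polynomial in $n$, $m$, and $\ell$. It reads the input to $O(n\ell)$ bits of precision.
\end{theorem}

The dimension is part of the input, and nothing is assumed about the multiplicities or the separation of the eigenvalues.

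For rational data, polynomial bounds are known for compact polytopes \cite{DLOW20}, and in fixed dimension even for non-deterministic linear constraint loops \cite{KOW26}. However, deciding a rational approximation of $y$ is not enough for our purpose. A sound algorithm has to prove that all instances in a box have the same answer, and this has a cost of its own. With unlimited time, $O(\ell)$ bits suffice: apply quantifier elimination to the description of the robust instances in \cite[Theorem~2]{NT26}. In polynomial time, the factor $n$ in Theorem~\ref{thm:linear} is essentially unavoidable.

\begin{theorem}\label{thm:lower}
Let $0<\alpha<1$. Unless $\mathrm{P}=\mathrm{NP}$, no sound algorithm for the Linear Universal Escape Problem decides all robust instances in time polynomial in $n,m,\ell$ using only $n^{1-\alpha}\operatorname{poly}(m,\ell)$ bits of precision.
\end{theorem}

Homogenisation does not preserve robustness \cite{NT26}, so the affine problem needs a separate argument.

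\begin{theorem}\label{thm:affine}
There is a sound algorithm for the Affine Universal Escape Problem that halts on every robust instance after a number of bit operations polynomial in $n$, $m$, and $\ell$. It reads the input to $O(n^3\ell)$ bits of precision.
\end{theorem}

Maximal partial decidability of this problem is stated in \cite[Theorem~3]{NT26}. It is derived there from the claim \cite[Theorem~4(2)]{NT26} that a robust trapped instance has either a unique fixed point lying in the guard, or a suitable eigenvalue greater than $1$. That claim fails for
\[
\textbf{while } x>0 \textbf{ do } x:=x+1 .
\]
This loop has neither, yet it stays trapped under small perturbations of all four coefficients. If the slope becomes less than $1$, there is a large positive fixed point. Otherwise all large states increase.

To state the correction, let $\chi_A(t)=\det(tI-A)$. Let $s(A)\in\{\pm1\}$ be the sign of $\chi_A$ immediately to the right of $1$, and put
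\[
g(y)=B\adj(I-A)\,b-\chi_A(1)\,\eta\in\R^m .
\]
Call a vector $v$ \emph{signed} if $Bv\vgt0$ or $Bv\vlt0$.

\begin{theorem}\label{thm:char}
An affine instance $y$ is a robust trapped instance if and only if $s(A)\,g(y)\vgt0$, or $A$ has a real eigenvalue $\lambda>1$ of odd algebraic multiplicity all of whose real eigenvectors are signed.
\end{theorem}

The next result is a quantitative form of the statement \cite[Theorem~5]{NT26} that almost every instance is robust. It is a smoothed bound in the sense of Spielman and Teng \cite{ST04}, and stays polynomial for exponentially small noise.

\begin{theorem}\label{thm:average}
Let $M\geq2$. Suppose that the entries of an instance are independent random variables with values in $[-M,M]$ and densities bounded by $M$. Then the algorithms of Theorems~\ref{thm:linear} and~\ref{thm:affine} have expected running time polynomial in $n$, $m$, and $\log M$.
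\end{theorem}

Finally, we go beyond polyhedra. In the \emph{Semialgebraic Universal Escape Problem}, the guard $G\subseteq\R^n$ is given by a formula built with $\land$ and $\lor$ from atoms $p_j>0$ and $p_j\geq0$, where the $p_j$ are polynomials of degree at most $d$. The question is whether every orbit of $x\mapsto Ax+b$ leaves $G$. The formula, $n$, and $d$ are discrete data. The real data are $A$, $b$, and all coefficients of the $p_j$ up to degree $d$.

\begin{theorem}\label{thm:semi}
The Semialgebraic Universal Escape Problem with even degree bound $d\geq2$ is maximally partially decidable.
\end{theorem}

Every semialgebraic set has such a description, whether or not it is convex or bounded. The parity condition concerns the admissible perturbations, and we make no claim for odd $d$. Earlier decision procedures for semialgebraic guards take exact data, and cover for example compact guards \cite{DLNOW21} and matrices with real spectrum \cite{HFG19}. For real data, Neumann \cite{Neu25} treats the escape of a single point, and handles affine maps on polyhedra by compactification. Our proof also uses a compactification.

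Section~\ref{sec:prelim} collects background. Section~\ref{sec:alg} presents the algorithms and reduces Theorems~\ref{thm:linear} and~\ref{thm:affine} to a perturbation statement. The main difficulty in that statement is to remove many approximate witnesses of non-termination by one small perturbation. This is done in Section~\ref{sec:pert} and applied in Sections~\ref{sec:lin} and~\ref{sec:aff}, after the simpler escaping case in Section~\ref{sec:esc}. Section~\ref{sec:aff} also proves Theorem~\ref{thm:char}. Sections~\ref{sec:lower}, \ref{sec:average}, and~\ref{sec:semi} prove Theorems~\ref{thm:lower}, \ref{thm:average}, and~\ref{thm:semi}.

\section{Preliminaries}\label{sec:prelim}

We write $|v|$ for the Euclidean norm, $|v|_\infty$ for the maximum norm, $\one$ for the all-ones vector, and $\smin(X)=\min_{|v|=1}|Xv|$. The \emph{direction} of $v\neq0$ is $v/|v|$. Throughout, $\theta=0$ for the linear problem and $\theta=1$ for the affine problem.

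\subsection{The Model of Computation}

An algorithm is an oracle Turing machine \cite{Ko91}. A query at \emph{precision} $p$ returns, for every real entry of the instance, an integer multiple of $2^{-p}$ within $2^{-p}$ of that entry. Soundness and time bounds must hold for all such oracles.

Suppose that the oracle rounds to a nearest multiple, and that a sound algorithm halts on $y$ after queries of precision at most $p$. The same replies are valid for every instance within $2^{-p-1}$ of $y$. Hence
\begin{equation}\label{eq:info}
\delta(y)\geq2^{-p-1}.
\end{equation}

We use that the following tasks take polynomial time on rational data:
\begin{itemize}
\item linear programming \cite{Kha79};
\item computing determinants of matrices of univariate polynomials;
\item approximating all complex roots of a polynomial to within $2^{-k}$, with $k$ in unary \cite{Pan96};
\item deciding prenex sentences over the reals with a fixed number of variables \cite{Ren92}.
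\end{itemize}
Polynomials are written densely. In Section~\ref{sec:semi} we use decidability of the full first-order theory of the reals.

\subsection{Linear Dynamical Systems}

Call $v$ \emph{neutral} if $Bv=0$, or if $Bv$ has both a positive and a negative entry. The following lemma rests on Tiwari's reduction to positive eigenvalues \cite{Tiw04}. Similar arguments appear in \cite{NT26}.

\begin{lemma}\label{lem:dyn}\hfill
\begin{enumerate}
\item If a linear instance is trapped, then $Av=\lambda v$ and $Bv\vgeq0$ for some $\lambda>0$ and $v\neq0$.
\item If an affine instance is trapped, then there is such a pair with $\lambda\geq1$, or $f$ has a fixed point $x$ with $Bx\vgeq\eta$.
\item Suppose that $\theta\notin\sigma(A)$ and that all real eigenvalues above $\theta$ are simple with neutral eigenvectors. In the affine case, suppose also that the fixed point $x^*$ satisfies $B_jx^*<\eta_j$ for some $j$. Then the instance is escaping.
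\end{enumerate}
\end{lemma}

\begin{proof}
Let $x$ be a trapped point of a linear instance. For each eigenvalue $z\notin(0,\infty)$ choose $k\geq1$ with $\re z^k\leq0$. The polynomial $X^{2k}-2\re(z^k)X^k+|z|^{2k}$ vanishes at $z$ and has non-negative coefficients. Let $q$ be the product of these polynomials, counting eigenvalues with multiplicity. Then $q(A)x$ is trapped and lies in the sum of the generalised eigenspaces for positive eigenvalues. By the Jordan form, the directions of its iterates converge to an eigenvector for the largest eigenvalue in which it has a non-zero component. This proves (1).

In the affine case, apply this to
\[
\widehat A=\begin{pmatrix}A&b\\0&1\end{pmatrix},\qquad
\widehat B=\begin{pmatrix}B&-\eta\\0&1\end{pmatrix}.
\]
A trapped point has positive last coordinate, and hence a non-zero component for the eigenvalue $1$. So the limiting eigenvector $(x,t)$ has eigenvalue $\lambda\geq1$. If $t=0$, we have the first alternative of (2). If $t>0$, then $\lambda=1$ and $x/t$ is the required fixed point.

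For (3), suppose that there is a trapped point, and choose it as in the first paragraph. The image of its $k$th iterate under $B$ is $\sum_i\lambda_i^kBv_i$ in the linear case, and $Bx^*+\sum_i\lambda_i^kBv_i+o(1)$ in the affine case. Here the $\lambda_i>\theta$ are distinct and the $v_i$ are neutral. If all $Bv_i$ vanish, the guard eventually fails. Otherwise the dominant non-zero term has a negative entry, and again the guard eventually fails.
\end{proof}

\begin{lemma}\label{lem:drift}
There is a point $x_0$ such that $f^k(x_0)$ is a polynomial in $k$, and such that the directions of
\[
(f^k(x_0),1)\quad(k\to\infty)\qquad\text{and}\qquad((tI-A)^{-1}b,1)\quad(t\downarrow1)
\]
converge to the same unit vector $\omega(A,b)$. An affine instance is trapped if $A$ has a signed eigenvector for an eigenvalue $\lambda>1$, or if $s(A)g(y)\vgt0$.
\end{lemma}

\begin{proof}
Write $b=b_1+b_2$, with $b_1$ in the generalised eigenspace for $1$ and $b_2$ in its invariant complement. Let $x_0$ solve $x_0=Ax_0+b_2$ in that complement. With $N=A-I$,
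\begin{align*}
f^k(x_0)&=x_0+\sum_{i\geq0}\binom{k}{i+1}N^ib_1,\\
(tI-A)^{-1}b&=x_0+o(1)+\sum_{i\geq0}(t-1)^{-i-1}N^ib_1 .
\end{align*}
If $b_1=0$, both limits are the direction of $(x_0,1)$. Otherwise both are the direction of $(N^ib_1,0)$, for the largest $i$ with $N^ib_1\neq0$.

If $Av=\lambda v$ with $\lambda>1$ and $Bv\vgt0$, then $f^k(x_0+v)=f^k(x_0)+\lambda^kv$ lies in the guard for all large $k$. If $s(A)g(y)\vgt0$, then
\[
s(A)\bigl(\adj(I-A)b,\ \chi_A(1)\bigr)=\lim_{t\downarrow1}|\chi_A(t)|\,\bigl((tI-A)^{-1}b,\ 1\bigr)
\]
is non-zero, and is therefore a positive multiple of $\omega(A,b)$. Thus $(B,-\eta)\,\omega(A,b)\vgt0$, and $f^k(x_0)$ lies in the guard for all large $k$.
\end{proof}

\subsection{Two Estimates}

Fix $R\geq1$ and let $\norm{y}\leq R$. A \emph{scale} is a number $h$ with $0<h\leq1/(100nmR)$. For every scale $h$ and every $z\in\C$,
\begin{equation}\label{eq:res}
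\operatorname{dist}(z,\sigma(A))\geq h\quad\Longrightarrow\quad\smin(A-zI)>h^{2n}.
\end{equation}
This is clear for $|z|>2R$. For $|z|\leq2R$, the singular values of $A-zI$ are at most $3R<1/h$ and their product is at least $h^n$.

Next, the Schur complement formula gives
\begin{equation}\label{eq:det}
g_j(y)=\det\begin{pmatrix}I-A&-b\\B_j&-\eta_j\end{pmatrix}.
\end{equation}
If $1\notin\sigma(A)$, this equals $\chi_A(1)(B_jx^*-\eta_j)$, where $x^*$ is the fixed point. On instances $y',y''$ of norm at most $2R$ the matrix in \eqref{eq:det} has norm at most $5R$. Exchanging one column at a time yields
\begin{equation}\label{eq:lip}
|g_j(y')-g_j(y'')|\leq2(n+1)(5R)^n\norm{y'-y''}\leq h^{-n}\norm{y'-y''}.
\end{equation}

\section{Recognising Robust Instances}\label{sec:alg}

We define two tests on an instance $y$ with $\norm y\leq R$. They depend on a scale $h$, for which we put
\[
\gamma=h^{4n},\qquad\varepsilon=\gamma^3 .
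\]

\paragraph{The escape test.}
Approximate the eigenvalues of $A$ to within $h$ by numbers $z_1,\dots,z_n$ with rational real and imaginary parts. Let $\mu_i=\max(\theta,\re z_i)$. Consider, for each $i$, the system
\begin{equation}\label{eq:E1}
|v|_\infty=1,\qquad|(A-\mu_iI)v|_\infty\leq3h,\qquad Bv\vgeq-h\one,
\end{equation}
and in the affine case also the system
\begin{equation}\label{eq:E2}
|(x,t)|_\infty=1,\quad t\geq0,\quad|(A-I)x+tb|_\infty\leq h,\quad Bx-t\eta\vgeq-h\one .
\end{equation}
The test succeeds if none of these systems has a solution.

\paragraph{The trapping test.}
Call $\lambda\in\R$ \emph{regular} if $\smin(A-\lambda I)>\gamma$. Call it \emph{certified} if for every $j$ the quadratic form
\begin{equation}\label{eq:form}
v\longmapsto(B_1v)(B_jv)+2R^2\gamma^{-2}|(A-\lambda I)v|^2-\gamma^2|v|^2
\end{equation}
is positive definite. As in Finsler's lemma, the penalty term takes the place of the constraint $Av=\lambda v$. The test succeeds if one of the following holds.
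\begin{enumerate}
\item[(T1)] There are regular numbers $a,c$ with $\theta<a<c$ and $\chi_A(a)\chi_A(c)<0$, such that every $\lambda\in[a,c]$ is certified.
\item[(T2)] The instance is affine, and there is a regular number $c>1$ such that every $\lambda\in[1,c]$ is certified and $\sgn(\chi_A(c))\,g(y)\vgt\gamma\one$.
\end{enumerate}

\begin{proposition}\label{prop:sound}
For rational $y$, $R$, and $h$, both tests take polynomial time. If the escape test succeeds, every instance within $\varepsilon$ of $y$ is escaping. If the trapping test succeeds, every such instance is trapped.
\end{proposition}

\begin{proof}
Each of \eqref{eq:E1} and \eqref{eq:E2} splits into at most $2n+2$ linear programs, according to which coordinate equals $\pm1$. By Sylvester's criterion, being regular and being certified are expressed by at most $nm$ inequalities of degree at most $2n$ in $\lambda$. So (T1) and (T2) are sentences of polynomial length in at most three variables. This gives the time bound.

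Let $\norm{y'-y}\leq\varepsilon$, and suppose first that $y'$ is trapped. If Lemma~\ref{lem:dyn} gives an eigenvalue $\lambda\geq\theta$ of $A'$, then $\lambda$ is within $h$ of $\sigma(A)$ by \eqref{eq:res}. It is thus within $2h$ of some $\mu_i$, and the normalised eigenvector solves \eqref{eq:E1}. If the lemma gives a fixed point $x$, then a positive multiple of $(x,1)$ solves \eqref{eq:E2}. In both cases we used $(\sqrt n+1)\varepsilon\leq h$, and the escape test fails.

Now let $\lambda$ be certified for $y$, and let $A'v=\lambda v$ with $|v|=1$. Then $|(A-\lambda I)v|\leq\gamma^3$, so \eqref{eq:form} gives
\[
(B'_1v)(B'_jv)\geq(B_1v)(B_jv)-3R\varepsilon>\gamma^2-2R^2\gamma^4-3R\gamma^3>0
\]
for all $j$. Hence $v$ is signed for $B'$. Moreover, no matrix on the segment from $A$ to $A'$ has a regular number as an eigenvalue. So $\chi_A$ and $\chi_{A'}$ have the same sign at regular numbers.

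Under (T1), $A'$ therefore has an eigenvalue in $(a,c)$ with a signed eigenvector, and $y'$ is trapped. Under (T2), the same conclusion holds if $A'$ has an eigenvalue in $(1,c]$. If it has none, then $s(A')=\sgn\chi_A(c)$, and $s(A')g(y')\vgt0$ by \eqref{eq:lip}. Lemma~\ref{lem:drift} applies.
\end{proof}

The following converse is proved in Sections~\ref{sec:pert}--\ref{sec:aff}.

\begin{proposition}\label{prop:complete}
Let $y$ be a real instance with $\norm y\leq R$, and let $u$ be a scale. Put $h=u$ in the linear case and $h=u^{8n^2}$ in the affine case.
\begin{enumerate}
\item If the escape test fails at scale $h$, there is a trapped instance within $11nmRu$ of $y$.
\item If the trapping test fails at scale $h$, there is an escaping instance within $11nu$ of $y$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:linear} and~\ref{thm:affine}]
From a query at precision $0$, compute an integer $R\geq\norm y+1$ with $\log R=O(\log(2nm(1+\norm y)))$. Go through the scales $h=2^{-k}$ in decreasing order. For each, a query at precision $12nk+\lceil\log_2(nm)\rceil$ gives a rational instance within $\varepsilon$ of $y$. Run both tests on it, and stop with the corresponding answer if one succeeds. This is sound by Proposition~\ref{prop:sound}.

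Let $y$ be robust. Let $u$ be the largest scale that is a power of two and satisfies $12nmRu<\delta(y)$. Then $\log(1/u)=O(\ell)$. If both tests failed at the scale $h$ of Proposition~\ref{prop:complete}, instances of both kinds would lie within $\varepsilon+11nmRu<\delta(y)$ of $y$. This is impossible. So the algorithm stops with $k=O(\ell)$ in the linear case, and with $k=O(n^2\ell)$ in the affine case. Each stage takes time polynomial in $n$, $m$, $k$, and $\log R$.
\end{proof}

\section{Perturbation Lemmas}\label{sec:pert}

Let $\norm A,\norm B\leq R$, let $h$ be a scale, and let $\gamma=h^{4n}$. We first show that approximate eigenvectors for separated numbers are quantitatively independent.

\begin{lemma}\label{lem:indep}
Let $\lambda_1,\dots,\lambda_N\in[-2R,2R]$, with $1\leq N\leq n$, be pairwise at least $h$ apart. Let $V$ have unit columns $v_1,\dots,v_N$ with $|(A-\lambda_iI)v_i|\leq\gamma$. Then $\smin(V)\geq h^{2n-1}$.
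\end{lemma}

\begin{proof}
Let $D=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$, so that $\norm{AV-VD}\leq\sqrt n\gamma$. Given a unit vector $a\in\R^N$, choose $i$ with $|a_i|\geq n^{-1/2}$. For $j\neq i$ put
\[
X_j=\frac{A-\lambda_jI}{\lambda_i-\lambda_j},\qquad Y_j=\frac{D-\lambda_jI}{\lambda_i-\lambda_j}.
\]
These matrices have norm at most $4R/h\leq h^{-2}$, and $\norm{X_jV-VY_j}\leq\sqrt n\gamma/h$. Let $X=\prod_{j\neq i}X_j$ and $Y=\prod_{j\neq i}Y_j$. By telescoping,
\[
\norm{XV-VY}\leq n^{3/2}h^{-2n+3}\gamma\leq h .
\]
Since $Y$ is the projection onto the $i$th coordinate,
\[
2h\leq|a_i|=|VYa|\leq h^{-2n+2}|Va|+h .
\]
Thus $|Va|\geq h^{2n-1}$.
\end{proof}

Call $\lambda\in\R$ \emph{$\tau$-ambiguous} if there is a unit vector $v$ with
\[
|(A-\lambda I)v|\leq\tau,\qquad\min_jB_jv\leq\tau,\qquad\max_jB_jv\geq-\tau .
\]
Take the closed intervals of radius $2h$ centred at $\theta$ and at the real parts of the eigenvalues of $A$. The connected components of their union are the \emph{$h$-clusters}. Each has length at most $8nh$, and its endpoints are at distance at least $2h$ from $\sigma(A)$. The \emph{base cluster} is the one containing $\theta$. Those to its right are the \emph{upper clusters}. An upper cluster $[a,c]$ is \emph{odd} if $\chi_A(a)\chi_A(c)<0$.

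The next lemma uses the idea of \cite[Lemma~11]{NT26}, which pushes pairs of equal eigenvalues off the real axis in a Jordan basis. That argument gives no bound on the size of the perturbation when eigenvalues and eigenvectors are only approximate. We obtain one in two steps. First we make one approximate eigenvector per odd cluster exact. Then we move the other eigenvalues in an orthonormal basis, without changing the map on the span of those vectors.

\begin{lemma}\label{lem:elim}
Let $\Lambda$ be a set of $\gamma$-ambiguous numbers, consisting of one point from each odd upper $h$-cluster and possibly the point $\theta$. Then there is a pair $(A',B')$ within $10nh$ of $(A,B)$ such that $\sigma(A')\cap[\theta,\infty)=\Lambda$, and every eigenvalue in $\Lambda$ is simple with an eigenvector that is neutral for $B'$.
\end{lemma}

\begin{proof}
Let $\Lambda=\{\lambda_1,\dots,\lambda_N\}$, with witnesses $v_1,\dots,v_N$ of ambiguity. By \eqref{eq:res}, each $\lambda_i$ is within $h$ of an eigenvalue of $A$. As they lie in different clusters, $N\leq n$ and they are pairwise at least $h$ apart. Let $V$ and $D$ be as in Lemma~\ref{lem:indep} and its proof. Then $V$ has a left inverse $V^+$ of norm at most $h^{-2n+1}$.

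For each $i$ there is a vector $f_i$ with $|f_i|\leq3\gamma$ such that $Bv_i+f_i$ is zero or has entries of both signs. For $m=1$, take $f_i=-Bv_i$. For $m\geq2$, lower a smallest entry by $2\gamma$, and raise a largest entry in another position by $2\gamma$. Let $F$ have columns $f_i$, and put
\[
A_1=A-(AV-VD)V^+,\qquad B'=B+FV^+ .
\]
If $N=0$, put $A_1=A$ and $B'=B$. Both corrections have norm at most $3\sqrt n\gamma h^{-2n+1}\leq h^{2n}$. Now $A_1v_i=\lambda_iv_i$, and $v_i$ is neutral for $B'$.

By \eqref{eq:res}, all real eigenvalues of matrices on the segment from $A$ to $A_1$ lie in the interiors of clusters. So $\chi_A$ and $\chi_{A_1}$ have the same sign at every endpoint. Counting with multiplicity, $A_1$ thus has an odd number of real eigenvalues in an upper cluster exactly when that cluster is odd. After one copy of each $\lambda_i$ is removed, an even number remains in every upper cluster.

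The range of $V$ is invariant under $A_1$. By the real Schur decomposition, there is an orthonormal basis in which $A_1$ is block upper triangular with the following diagonal blocks. First comes the restriction to the range of $V$. Then come $1\times1$ blocks holding the remaining real eigenvalues in increasing order. Last comes a block without real eigenvalues.

Replace each of these $1\times1$ blocks that lies in the base cluster by $\theta-h$. Within each upper cluster, group them into consecutive pairs. For each pair, make the replacement
\[
\begin{pmatrix}\alpha&\xi\\0&\beta\end{pmatrix}
\longmapsto
\begin{pmatrix}\alpha&\xi+\nu h\\-\nu h&\alpha\end{pmatrix},
\qquad\nu\in\{\pm1\},\quad\nu\xi\geq0 .
\]
The new off-diagonal entries have negative product, so the new block has no real eigenvalue. Call the resulting matrix $A'$. It is still block upper triangular, and it agrees with $A_1$ on the range of $V$. Hence it has the required eigenvalues and eigenvectors. The difference $A'-A_1$ is block diagonal with norm at most $8nh+h$, so $\norm{A'-A}\leq10nh$.
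\end{proof}

\begin{lemma}\label{lem:fail}
A number that is not $\gamma$-ambiguous is certified at scale $h$. If (T1) fails at scale $h$, then for every scale $u\geq h$, each odd upper $u$-cluster contains a $u^{4n}$-ambiguous number.
\end{lemma}

\begin{proof}
Suppose that $\lambda$ is not $\gamma$-ambiguous, and let $|v|=1$. If $|(A-\lambda I)v|>\gamma$, the value of \eqref{eq:form} exceeds $-R^2+2R^2-\gamma^2>0$. Otherwise the $B_jv$ are all greater than $\gamma$ or all less than $-\gamma$, and the value is again positive.

By \eqref{eq:res} at scale $u$, the endpoints of an odd upper $u$-cluster are regular at scale $h$. If (T1) fails, the cluster contains a number that is not certified. This number is $\gamma$-ambiguous, and $\gamma\leq u^{4n}$.
\end{proof}

\section{Robust Escaping Instances}\label{sec:esc}

This section establishes Proposition~\ref{prop:complete}(1). Suppose that $v$ solves \eqref{eq:E1}. Put $\lambda=\mu_i+h>\theta$ and
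\[
A'=A-(A-\lambda I)vv^T/|v|^2,\qquad B'=B+2h\one v^T/|v|^2 .
\]
Since $|v|\geq1$, the corrections have norms at most $4h\sqrt n$ and $2h\sqrt m$. We have $A'v=\lambda v$ and $B'v\vgt0$. So the new instance is trapped, by Lemma~\ref{lem:drift} in the affine case.

Suppose that $(x,t)$ solves \eqref{eq:E2}. Put $w=(x,t+h)$ and $r=(A-I)x+(t+h)b$. Then $|w|\geq1$, $|r|\leq(\sqrt n+R)h$, and $(B,-\eta)w\vgeq-2Rh\one$. Let
\begin{align*}
(A',b')&=(A,b)-rw^T/|w|^2,\\
(B',-\eta')&=(B,-\eta)+3Rh\one w^T/|w|^2 .
\end{align*}
Then $x/(t+h)$ is a fixed point of the new map and lies in the new guard. In both cases the instance has moved by at most $4nmRh\leq11nmRu$.

\section{Robust Trapped Instances of the Linear Problem}\label{sec:lin}

The linear case of Proposition~\ref{prop:complete}(2) follows directly from Section~\ref{sec:pert}. If (T1) fails at scale $h=u$, Lemma~\ref{lem:fail} provides a $\gamma$-ambiguous number in each odd upper cluster. Apply Lemma~\ref{lem:elim} to these numbers, with $0\notin\Lambda$. The resulting instance lies within $10nu$ of $y$, and is escaping by Lemma~\ref{lem:dyn}(3).

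\section{Robust Trapped Instances of the Affine Problem}\label{sec:aff}

In the affine case of Proposition~\ref{prop:complete}(2) we must also move the fixed point out of the guard. Suppose that (T1) and (T2) fail at scale $h=u^{8n^2}$. Put $\tau=u^{4n}$.

\paragraph{Case 1: the number $1$ is $\tau$-ambiguous.}
By Lemma~\ref{lem:fail} we can apply Lemma~\ref{lem:elim} at scale $u$ with $1\in\Lambda$. This gives $(A',B')$ within $10nu$ of $(A,B)$. All further changes will be arbitrarily small.

The eigenvalue $1$ of $A'$ is simple. Change $b$ so that its spectral component $v_0$ for this eigenvalue is non-zero. By neutrality, $B'v_0$ has a negative entry or is zero. If it is zero, give it a negative entry by changing $B'$, keeping the values of $B'$ on the eigenvectors for $\Lambda\setminus\{1\}$.

Now replace $A'$ by $(1-\zeta)A'$ for small $\zeta>0$. The real eigenvalues in $[1,\infty)$ are then greater than $1$ and simple, with neutral eigenvectors. The fixed point is $v_0/\zeta+O(1)$ as $\zeta\downarrow0$, so it strictly violates one of the inequalities of the guard. By Lemma~\ref{lem:dyn}(3) the instance is escaping.

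\paragraph{Case 2: the number $1$ is not $\tau$-ambiguous.}
Let $c$ be the right endpoint of the base $h$-cluster, and let $s=\sgn\chi_A(c)$. The number $c$ is regular by \eqref{eq:res}. Since $\gamma+8nh\leq\tau$, no number in $[1,c]$ is $\gamma$-ambiguous, so all of them are certified. As (T2) fails, $s\,g_j(y)\leq\gamma$ for some $j$.

Let $X$ consist of the first $n$ columns of the matrix in \eqref{eq:det}. A unit vector $v$ with $|Xv|\leq\tau$ would make $1$ $\tau$-ambiguous, so $\smin(X)>\tau$. The determinant \eqref{eq:det} is a linear functional of the last column, of norm $\det(X^TX)^{1/2}\geq\tau^n$. By moving $(b,\eta_j)$ a distance $u$, we can therefore arrange that
\[
s\,g_j\leq\gamma-u^{4n^2+1}.
\]

Next apply Lemmas~\ref{lem:fail} and~\ref{lem:elim} to $(A,B)$ at scale $h$, with $1\notin\Lambda$. Call the resulting affine instance $y'$. By \eqref{eq:lip} at scale $u$, this step changes $g_j$ by at most $10nhu^{-n}$. Since
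\[
\gamma+10nhu^{-n}<hu^{-n-1}\leq u^{4n^2+1},
\]
we have $s\,g_j(y')<0$.

The polynomial $\chi_A$ is monic and there are $|\Lambda|$ odd upper clusters, so $s=(-1)^{|\Lambda|}$. The roots of $\chi_{A'}$ in $[1,\infty)$ are the points of $\Lambda$, and they are simple. So $\chi_{A'}(1)$ also has sign $s$. The fixed point $x^*$ of $y'$ thus satisfies
\[
B'_jx^*-\eta'_j=g_j(y')/\chi_{A'}(1)<0 .
\]
By Lemma~\ref{lem:dyn}(3), $y'$ is escaping. It lies within $10nu$ of $y$. This completes the proof of Proposition~\ref{prop:complete}.

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Let $y$ be a robust trapped instance. By Proposition~\ref{prop:complete}(2), $y$ itself satisfies (T1) or (T2) at some scale. Eigenvectors for certified eigenvalues are signed. So the second alternative of the theorem holds if the certified interval contains an eigenvalue greater than $1$ of odd multiplicity. If it contains none, then (T2) holds and $s(A)=\sgn\chi_A(c)$. This gives the first alternative.

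For the converse, suppose that all unit vectors in $\ker(A-\lambda I)$ are signed. By compactness of the sphere, the same holds for all $(A',B',\lambda')$ near $(A,B,\lambda)$. Under the second alternative, every nearby matrix has a real eigenvalue near $\lambda$, and Lemma~\ref{lem:drift} applies.

Under the first alternative, all unit vectors in $\ker(A-I)$ are signed. Indeed, if $\chi_A(1)=0$, then $v=\adj(I-A)b$ is signed. In particular the adjugate is non-zero, so the kernel is the line through $v$. Fix $c>1$ sufficiently close to $1$. A nearby instance $y'$ then either has an eigenvalue in $(1,c]$ with a signed eigenvector, or satisfies $s(A')=\sgn\chi_{A'}(c)=s(A)$ and $s(A')g(y')\vgt0$. In both cases it is trapped by Lemma~\ref{lem:drift}.
\end{proof}

\section{On the Precision of Polynomial-Time Algorithms}\label{sec:lower}

We prove Theorem~\ref{thm:lower} by reduction from 3-SAT. A long nilpotent Jordan block has an interval of very accurate approximate eigenvalues. This lets us simulate a linear program whose matrix depends on one parameter, a kind of problem known to be NP-hard \cite{BCLL26}. The inequalities that force Boolean values are adapted from Matsui \cite{Mat96}.

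Take a 3-CNF formula of length $L\geq2$ in $r\geq1$ variables, and an integer $k\geq3$ to be chosen below. Let $\R^n$ be the direct sum of $1+r+\binom r2$ copies of $\R^k$. On each copy let $A$ act by
\[
(v_1,\dots,v_k)\longmapsto(v_2,\dots,v_k,0).
\]
Write $z,z',z''$ for the first three coordinates of the first copy. Write $x_i$ $(1\leq i\leq r)$ and $x_{ij}$ $(1\leq i<j\leq r)$ for the first coordinates of the other copies. Put $w_i=4^{-i}$. Choose $B$ so that $Bv\vgeq0$ is the system
\begin{gather*}
0\leq x_i\leq z,\qquad0\leq x_{ij}\leq z,\qquad x_{ij}\geq x_i+x_j-z,\\
z'=\sum_iw_ix_i,\qquad z''\geq\sum_iw_i^2x_i+2\sum_{i<j}w_iw_jx_{ij},
\end{gather*}
together with one inequality per clause. That inequality says that the literals of the clause, read as $x_i$ or $z-x_i$, sum to at least $z$. The instance $y=(A,B)$ is escaping, since $A$ is nilpotent. The quantities $n/k$, $m$, and $\norm y$ are polynomially bounded in $L$.

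\paragraph{Satisfiable formulas.}
Let $(x_i)$ be a satisfying assignment. Put $z=1$, $x_{ij}=x_ix_j$, and $\lambda=\sum_iw_ix_i\in[0,1/3]$. Define $v$ by filling each copy with its first coordinate times $(1,\lambda,\dots,\lambda^{k-1})$. Then $Bv\vgeq0$ and $|(A-\lambda I)v|\leq3^{-k}|v|$. A rank-one change of norm at most $3^{-k}$ makes $v$ an eigenvector. Arbitrarily small further changes make its eigenvalue positive and make it signed. Hence $\delta(y)\leq3^{-k}$.

\paragraph{Unsatisfiable formulas.}
Suppose that a trapped instance lies within $e/\sqrt n$ of $y$, where $0<e\leq1/(100k)$. Lemma~\ref{lem:dyn} gives $\lambda\in(0,1+e]$ and $v$ with
\[
|v|_\infty=1,\qquad|(A-\lambda I)v|_\infty\leq e,\qquad Bv\vgeq-e\one .
\]
In each copy, $|v_i|\leq(1+e)^k(|v_1|+ke)\leq2|v_1|+1/50$. So some first coordinate has absolute value at least $0.49$. The constraints $-e\leq x_i,x_{ij}\leq z+e$ then give $z\geq0.4$.

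Rescale so that $z=1$, and move each $x_i$ to the nearest point of $[0,1]$. All constraints still hold up to $O(e)$, and $z''=(z')^2+O(e)$, with absolute implied constants. Moreover,
\[
x_{ij}\geq\max(0,x_i+x_j-1)-O(e)\geq x_ix_j-x_i(1-x_i)-O(e).
\]
Subtracting $(\sum_iw_ix_i)^2$ from both sides of the constraint on $z''$ gives
\[
O(e)\geq\sum_iw_ix_i(1-x_i)\Bigl(w_i-2\sum_{j>i}w_j\Bigr)\geq\frac13\sum_iw_i^2x_i(1-x_i).
\]
Take $e=c_016^{-r}/k$ with a small absolute constant $c_0>0$. Then each $x_i$ is within $1/10$ of $0$ or $1$, and rounding satisfies every clause. This is a contradiction. Hence $\delta(y)\geq e/\sqrt n$, and $\ell(y)=O(L+\log k)$.

\paragraph{The reduction.}
Suppose that an algorithm as in Theorem~\ref{thm:lower} exists. On instances arising from unsatisfiable formulas, it halts in time polynomial in $L$ and $k$, with precision at most $k^{1-\alpha}\operatorname{poly}(L,\log k)$. Let $k$ be a fixed power of $L$ so large that this precision is at most $k-1$. Simulate the algorithm within these bounds on time and precision, answering queries by rounding to a nearest multiple. If the formula is unsatisfiable, the algorithm halts within the bounds. If it is satisfiable, the algorithm cannot do so, since \eqref{eq:info} would give $\delta(y)\geq2^{-k}>3^{-k}$. This decides 3-SAT in polynomial time.

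\section{On the Measure of the Ill-Conditioned Instances}\label{sec:average}

For Theorem~\ref{thm:average} we need a tail bound for $\ell$. Let $F(y)$ be the product of $\chi_A(\theta)$, the discriminant of $\chi_A$, and the $m$ determinants with rows $B_j,B_jA,\dots,B_jA^{n-1}$. In the affine case include also the factors $g_1(y),\dots,g_m(y)$. Then $F$ is a non-zero integer polynomial. Its degree $D$ and the logarithm of the sum of the absolute values of its coefficients are polynomially bounded in $n$ and $m$.

Suppose that $F(y)\neq0$. Then the eigenvalues of $A$ are simple and different from $\theta$, and no $B_j$ annihilates an eigenvector. In the affine case also $B_jx^*\neq\eta_j$ for all $j$. By Lemmas~\ref{lem:dyn} and~\ref{lem:drift}, $y$ is trapped exactly when a real eigenvalue above $\theta$ has a signed eigenvector, or, in the affine case, $Bx^*\vgt\eta$. This condition is locally constant on $\{F\neq0\}$. So $F$ vanishes on all non-robust instances.

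There is a non-robust instance at distance $\delta(y)$ from $y$. If $\delta(y)\leq1$ and the entries of $y$ lie in $[-M,M]$, the mean value theorem gives
\begin{equation}\label{eq:F}
|F(y)|\leq K\delta(y),\qquad\log K\leq\operatorname{poly}(n,m,\log M).
\end{equation}

Every non-zero integer polynomial $F$ of degree at most $D$ satisfies
\[
\Pr\bigl[\,|F(y)|<t^D\,\bigr]\leq2DMt\qquad(0<t\leq1).
\]
This follows by induction on the number of variables, as for the Schwartz--Zippel lemma. It is clear for constants. Otherwise let $F$ have degree $d\geq1$ in a variable $X$, with leading coefficient $F_1$ of degree at most $D-d$. If $|F|<t^D$, then either $|F_1|<t^{D-d}$, or $X$ is within $t$ of one of the $d$ complex roots determined by the other variables. These events have probabilities at most $2(D-d)Mt$ and $2dMt$.

Take $t=2^{-i}/(2DM)$. By \eqref{eq:F}, with probability at least $1-2^{-i}$ we have $\ell\leq(i+1)\operatorname{poly}(n,m,\log M)$. Every fixed moment of $\ell$ is therefore polynomially bounded, and Theorem~\ref{thm:average} follows.

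\section{Semialgebraic Guards}\label{sec:semi}

It remains to prove Theorem~\ref{thm:semi}. Fix the discrete data, and let $T$ be the set of trapped instances. Let $\widehat p_j$ be the homogenisation of $p_j$ to degree $d$. In the formula for $G$, replace $\land$ by $\min$, $\lor$ by $\max$, and each atom involving $p_j$ by $\widehat p_j(w)/|w|^d$. This defines a function $\Phi$ on $\R^{n+1}\setminus\{0\}$. It depends only on the direction of $w$, is jointly continuous in $w$ and the instance, and satisfies
\[
\Phi(x,1)>0\ \Longrightarrow\ x\in G\ \Longrightarrow\ \Phi(x,1)\geq0 .
\]
Since $d$ is even, we may add $c(1+|x|^2)^{d/2}$ to every $p_j$. Write $y+c$ for the resulting instance. Its function is $\Phi+c$.

\subsection{Robust Escaping Instances}

Let $E(\widehat A)$ be the set of real vectors in the sum of the generalised eigenspaces of $\widehat A$ for eigenvalues of modulus at least $1$. A real vector $w$ belongs to it if and only if $\prod_{i=1}^{n+1}(\widehat A-z_iI)w=0$ for some complex $z_i$ with $1\leq|z_i|\leq\|\widehat A\|$. This is a closed first-order condition on $(\widehat A,w)$. Note that $\widehat A$ is injective on $E(\widehat A)$.

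Let $C_N$ be the set of instances for which there is a unit vector $w\in E(\widehat A)$ with $w_{n+1}\geq0$ and $\Phi(\widehat A^kw)\geq0$ for $0\leq k\leq N$. It is closed, and we can compute a first-order formula for it. We claim that
\[
\overline T=\bigcap_NC_N .
\]

Let $x$ be a trapped point. The vectors $\widehat A^k(x,1)$ have norm at least $1$, and their components for eigenvalues of modulus less than $1$ tend to zero. Any accumulation point of their directions therefore witnesses membership in every $C_N$. Hence $\overline T\subseteq\bigcap_NC_N$.

Conversely, let $y\in\bigcap_NC_N$. By compactness, a single $w$ works for all $N$. If $w_{n+1}>0$, then $y+c$ is trapped for every $c>0$. If $w=(v,0)$, replace $A$ by $(1+\zeta)A$, with $\zeta>0$ small and such that $1$ is not an eigenvalue. Let $x^*$ be the new fixed point, and consider the orbit $x_k=x^*+(1+\zeta)^kA^kv$. The norm of the second summand tends to infinity. So the distance between the directions of $(x_k,1)$ and $\widehat A^kw=(A^kv,0)$ tends to zero. By uniform continuity, $\liminf_k\Phi(x_k,1)\geq0$. Adding any $c>0$ gives a trapped instance. This proves the claim.

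To semidecide $y\notin\overline T$, search for an $N$ and a rational box around $y$ that is disjoint from $C_N$. Disjointness is a first-order sentence.

\subsection{Robust Trapped Instances}

Let $v$ be an eigenvector of $A$ for an eigenvalue $\lambda$ with $|\lambda|>1$, where $v$ is real if $\lambda$ is. Put
\[
K(\lambda,v)=
\begin{cases}
\{v\}&\text{if }\lambda>1,\\
\{v,-v\}&\text{if }\lambda<-1,\\
\{\re(e^{i\varphi}v)\mid\varphi\in\R\}&\text{if }\lambda\notin\R .
\end{cases}
\]
This is a compact set that does not contain $0$. Let $W$ be the set of instances such that $\Phi(\omega(A,b))>0$, or $\Phi(\cdot,0)>0$ on some $K(\lambda,v)$. Define $W'$ in the same way with weak inequalities for $\Phi$. The resolvent limit in Lemma~\ref{lem:drift} is first-order definable, so we can compute a formula for $W$.

We have $W\subseteq T$. In the first alternative, the orbit of the point $x_0$ of Lemma~\ref{lem:drift} eventually stays in $G$. In the second, so does $f^k(x_0+\re v)=f^k(x_0)+\re(\lambda^kv)$.

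We show in three steps that every $y$ in the interior $T^\circ$ belongs to $W'$.

First suppose that $A$ is \emph{generic}: its eigenvalues are simple, none has modulus $1$, only conjugates share a modulus, and the arguments of the non-real ones are irrational multiples of $\pi$. Such matrices are dense. If a trapped orbit converges to the fixed point, then $\Phi(\omega(A,b))\geq0$. Any other trapped orbit has the form $x_k=\re(\lambda^kv)+o(|\lambda|^k)$ for an eigenpair with $|\lambda|>1$. The directions of $(x_k,1)$ then accumulate at the direction of every point of $K(\lambda,v)\times\{0\}$. In both cases $y\in W'$.

Next suppose only that $A$ has no eigenvalue of modulus $1$. Approximate $y$ by generic instances in $T^\circ$, and pass to a subsequence on which the same alternative holds. The first alternative passes to the limit, since the fixed point is continuous at $y$. For the second, we may assume that the eigenvalues are all of the same one of the three types, and that the eigenpairs, with unit eigenvectors, converge to some $(\lambda,v)$. Then $|\lambda|>1$. The inequalities pass directly to the limit, unless non-real eigenvalues converge to a real one. In that case choose $\varphi$ with $v'=\re(e^{i\varphi}v)\neq0$. Then $v'$ is a real eigenvector with $\Phi(\pm v',0)\geq0$. Again $y\in W'$.

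Finally, let $A$ be arbitrary. For all $t>1$ close to $1$, the previous step applies to the instance with $(A/t,b/t)$ in place of $(A,b)$. If the second alternative holds for one such $t$, it holds for $y$. Otherwise $\Phi((tI-A)^{-1}b,1)\geq0$ for all such $t$, and so $\Phi(\omega(A,b))\geq0$. Thus $T^\circ\subseteq W'$.

If $y\in T^\circ$, then $y-c\in T^\circ\subseteq W'$ for some $c>0$, and hence $y\in W$. So $T^\circ\subseteq W\subseteq T$, which gives $T^\circ=W^\circ$. We can therefore semidecide $y\in T^\circ$ by searching for a rational box around $y$ that is contained in $W$. Running this search in parallel with that of the previous subsection proves Theorem~\ref{thm:semi}.

\end{document}
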